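\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage{natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Approximation Factors for Proper Learning\\ under Targeted Poisoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A targeted poisoner sees a test example and edits a small part of the training set so that the learner misclassifies it. With noisy labels, a deterministic learner must then lose a multiplicative factor over the best hypothesis. We determine this factor exactly. It is $2$ for improper learners, $d+1$ for learners that output a halfspace in $\R^d$, and $1+\min\{d,1/\tau\}$ when such learners compete with margin-$\tau$ halfspaces and $1/\tau$ is an integer. The lower bounds come from a fixed-point attack that needs only $\omega(\sqrt n)$ edits to a sample of size $n$.

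For large-margin halfspaces we also determine the minimax rate. In high dimension, with noise level $\nu$ and poisoning rate $\eta$, the best risk of a deterministic proper learner is $\Theta(\min\{1,\nu/\tau+\eta/\tau^2\})$. The soft-margin support vector machine attains both this rate and the sharp factor $1+1/\tau$. Under targeted poisoning, no amount of computation improves on it.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Targeted Poisoning, Label Noise, and Proper Learning}

In the \emph{instance-targeted} model of data poisoning, a sample $S$ of size $n$ and a test example $z$ are drawn from the same distribution. An adversary who sees both replaces up to $\eta n$ entries of $S$. The learner trains on the result, and its \emph{risk} is the probability that it errs on $z$. Since each test example gets its own attack, the learner is charged for the union of the errors of all the hypotheses it can be pushed into. The PAC theory of such attacks was begun by \citet{GKM21} and \citet{BHQS21}. The usual defenses take a vote among models trained on small subsamples \citep{LF21,JCG21}.

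\citet{HKMMM22} proved that the optimal risk in the realizable case is $\Theta(V\eta)$ for a class of VC dimension $V$. For noisy labels, where the best hypothesis has error $\OPT$, they gave a deterministic learner with risk $C\cdot\OPT+O(V\eta)$ for a numerical constant $C$. They also showed that no deterministic learner can have a factor below $2$. \citet{CKMW25} later showed that randomized learners avoid the multiplicative loss. Our subject is deterministic learners, whose predictions are fixed functions of the data.

The work of Hanneke et al.\ leaves two questions about such learners. One is the value of the best constant. The other is the cost of being \emph{proper}. Their optimal learners are majority votes, so on the class of halfspaces they do not return a halfspace. Their proper learner for halfspaces in $\R^d$ has risk $O(d^3\eta)$, and it is analyzed in the realizable case.

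\subsection{Our Contributions}

\paragraph{The Optimal Factor for a Pair of Classes.}
Suppose a learner must output a member of $\cH$ and is compared with the best member of $\cC$. Call a finite set of examples an \emph{obstruction} if every member of $\cH$ errs somewhere on it. Its \emph{value} is the largest $\OPT$ of a distribution supported on it. We show that the best factor in front of $\OPT$ is the reciprocal of the infimum of these values (Theorem~\ref{thm:factor}). For unrestricted outputs this is $2$. For proper learning of a finite class it is the dual Helly number of \citet{BHMZ20}.

The main step is the attack. Given a distribution on an obstruction, move its mass to the examples on which the learner errs with noticeable probability. This map has a fixed point. There, concentration of measure lets the adversary force an error on \emph{every} example in the support.

This extends the factor-$2$ argument of \citet{HKMMM22}, which combines concentration with the intermediate value theorem. Concentration was used for poisoning by \citet{MDM19}, and fixed-point theorems were used for lower bounds on replicability by \citet{CMY23} and \citet{DPVV23}. Our matching learner follows the vote-and-project strategy of \citet{HKMMM22}, with the subsample size chosen so that no constant is lost.

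\paragraph{Application: Learning Halfspaces.}
For halfspaces, the characterization separates proper from improper learning.

\begin{theorem}[Informal, Sharp Factors for Halfspaces]
As $\eta\to0$, the best guarantee for a deterministic learner that outputs a halfspace is $(d+1)\,\OPT+o(1)$ against homogeneous halfspaces in $\R^d$. Against halfspaces with margin $\tau$, where $1/\tau$ is an integer, it is $(1+\min\{d,1/\tau\})\,\OPT+o(1)$. For improper learners it is $2\,\OPT+o(1)$ in both cases.
\end{theorem}

With a margin we obtain the dependence on $\eta$ as well.

\begin{theorem}[Informal, Minimax Rate for Large-Margin Halfspaces]
Suppose some halfspace has margin $\tau$ on all but a $\nu$ fraction of the distribution. For large $d$ and $n$, the optimal risk of a deterministic proper learner is $\Theta(\min\{1,\nu/\tau+\eta/\tau^2\})$. The soft-margin support vector machine attains it in polynomial time, without knowing $\nu$ or $\tau$.
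\end{theorem}

The upper bound is a short consequence of the classical stability of regularization \citep{BE02,CMS11}. What is new is that it cannot be improved. The factor $1+1/\tau$ is the familiar price of replacing classification error by the hinge loss. It was known to be nearly optimal among convex surrogates \citep{BLSS12} and, up to logarithms, among efficient kernel methods \citep{DLS14}. Without poisoning, exhaustive search avoids this price. With targeted poisoning, every deterministic proper learner pays it in full.

\paragraph{What Is Not Settled.}
For halfspaces \emph{without} a margin we determine the coefficient of $\OPT$, but not the additive term. In particular, we do not decide whether a deterministic proper learner can have risk $O(d\eta)$ on all realizable distributions.

\section{Preliminaries}

\subsection{Learning}

An \emph{example} is a pair $z=(x,y)\in\cX\times\{\pm1\}$. It is convenient to describe a hypothesis by the set of examples on which it \emph{errs}. We require that this set contain at least one of $(x,+1)$ and $(x,-1)$ for each $x$. An ordinary classifier errs on exactly one of them. A hypothesis that is charged for small margins may err on both. We make the usual measurability assumptions.

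We work with a \emph{comparator class} $\cC$ and an \emph{output class} $\cH$. For a distribution $D$ on examples, put
\[
\err_D(c)=\Pr_{z\sim D}[c\text{ errs on }z],\qquad \OPT_{\cC}(D)=\inf_{c\in\cC}\err_D(c).
\]
An \emph{$\cH$-learner} is a deterministic map from finite samples to $\cH$. The VC dimension of $\cC$ is that of its family of error sets. We write \texttt{ERM} for a fixed rule that returns a member of $\cC$ with the fewest errors on its input.

\begin{theorem}[Empirical Risk Minimization; see \citealp{DL01}]\label{thm:erm}
There is a universal constant $C_0$ such that, if $\cC$ has VC dimension at most $V$ with $V\ge1$, then for all $D$ and $m$,
\[
\E_{S\sim D^m}\,\err_D(\mathtt{ERM}(S))\le\OPT_{\cC}(D)+C_0\sqrt{V/m}.
\]
\end{theorem}

\subsection{Poisoning}

Let $\Delta(S,S')$ be the number of positions at which two samples of equal length differ.

\begin{definition}[Risk under Targeted Poisoning]
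The risk of a learner $L$ at sample size $n$ and budget $b$ is
\[
\Risk_{n,b}(L,D)=\Pr_{S\sim D^n,\ z\sim D}\big[\exists S':\ \Delta(S,S')\le b\text{ and }L(S')\text{ errs on }z\big].
\]
\end{definition}

\begin{definition}[Attainable Factor]
A number $\kappa\ge0$ is \emph{attainable} for $(\cC,\cH)$ if for every $\epsilon>0$ there are $\eta>0$, $n_0$ and an $\cH$-learner $L$ such that
\[
\Risk_{n,\eta n}(L,D)\le\kappa\cdot\OPT_{\cC}(D)+\epsilon\qquad\text{for all $D$ and all $n\ge n_0$.}
\]
\end{definition}

\subsection{Concentration}

We use a standard consequence of the bounded differences inequality.

\begin{lemma}[Blowing Up]\label{lem:blowup}
Let $D$ have finite support, let $S\sim D^n$, and let $A$ be a nonempty set of samples of length $n$. For every $b\ge0$,
\[
\Pr[S\in A]\cdot\Pr[\Delta(S,A)\ge b]\le e^{-b^2/n}.
\]
\end{lemma}

\begin{proof}
The function $f(S)=\Delta(S,A)$ changes by at most $1$ when one entry changes. Let $a=\E f(S)$. By the inequality of \citet{McD89}, $\Pr[f=0]\le e^{-2a^2/n}$ and $\Pr[f\ge b]\le e^{-2(b-a)_+^2/n}$. Multiply these bounds and use $a^2+(b-a)_+^2\ge b^2/2$.
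\end{proof}

\section{Abstract Poisoning}

Section~\ref{sec:obstructions} defines the parameter that governs the optimal factor. Sections~\ref{sec:attack} and~\ref{sec:defense} give templates for an attack and a defense, and Section~\ref{sec:factor} shows that they match.

\subsection{Obstructions}\label{sec:obstructions}

\begin{definition}[Obstruction Number]
A finite set $T$ of examples is an \emph{obstruction} for $\cH$ if every $h\in\cH$ errs on some member of $T$. The \emph{value} of a finite set $T$ is
\[
v(T)=\max_{\mu}\ \OPT_{\cC}(\mu),
\]
where $\mu$ ranges over distributions on $T$. The \emph{obstruction number} $K(\cC,\cH)$ is the supremum of $1/v(T)$ over all obstructions $T$.
\end{definition}

Every pair $\{(x,+1),(x,-1)\}$ is an obstruction, so $K(\cC,\cH)\in[1,\infty]$. Note also that $v(T')\le v(T)$ whenever $T'\subseteq T$.

For a finitely supported distribution $\pi$ on $\cC$, write
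\[
\pi[z]=\Pr_{c\sim\pi}[c\text{ errs on }z],\qquad Z(\pi,t)=\{z:\pi[z]<t\}.
\]
On infinite domains, the defense needs a compactness condition. The attack does not.

\begin{definition}[Finitary Pair]
The pair $(\cC,\cH)$ is \emph{finitary} if the following holds for all such $\pi$ and all $t$. Whenever $Z(\pi,t)$ contains no obstruction, some $h\in\cH$ errs on no member of $Z(\pi,t)$.
\end{definition}

Every pair with $\cH$ finite is finitary, since one can collect one error for each $h$. So is every pair in which $\cH$ consists of all classifiers: predict $+1$ at $x$ exactly when $(x,+1)\in Z(\pi,t)$. Halfspaces are treated in Lemma~\ref{lem:halfspace-K}.

\subsection{Template: Obstruction $\implies$ Attack}\label{sec:attack}

We show that almost all of the mass placed on an obstruction can be attacked. The background distribution $D_0$ below will let us control the noise level later.

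\begin{theorem}[Fixed-Point Attack]\label{thm:attack}
Let $T$ be an obstruction for $\cH$, let $D_0$ be a finitely supported distribution, and let $\theta\in[0,1]$. For every $\cH$-learner $L$ and every $n$, there is a distribution $\mu$ on $T$ such that $D_\mu=(1-\theta)D_0+\theta\mu$ satisfies
\[
\Risk_{n,b}(L,D_\mu)\ge\theta\big(1-2|T|\,e^{-b^2/n}\big)\qquad\text{for all }b\ge0.
\]
\end{theorem}

\begin{proof}
For a distribution $\mu$ on $T$ and $z\in T$, define
\[
q_z(\mu)=\Pr_{S\sim D_\mu^n}[L(S)\text{ errs on }z],\qquad
\phi_z(\mu)=\Big(q_z(\mu)-\frac1{2|T|}\Big)_+.
\]
Each $q_z$ is a polynomial in the coordinates of $\mu$, so each $\phi_z$ is continuous. Every output of $L$ errs somewhere on $T$. Hence $\sum_z q_z(\mu)\ge1$ and $\sum_z\phi_z(\mu)\ge1/2$. It follows that
\[
\mu\mapsto\Big(\frac{\phi_z(\mu)}{\sum_{z'}\phi_{z'}(\mu)}\Big)_{z\in T}
\]
is a continuous map from the simplex of distributions on $T$ to itself. Let $\mu$ be a fixed point, which exists by Brouwer's theorem.

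Take any $z$ with $\mu(z)>0$. Then $\phi_z(\mu)>0$. So the set $A_z$ of samples on which the output of $L$ errs on $z$ has probability more than $1/(2|T|)$ under $D_\mu^n$. By Lemma~\ref{lem:blowup},
\[
\Pr_{S\sim D_\mu^n}[\Delta(S,A_z)>b]\le2|T|\,e^{-b^2/n}.
\]
Outside this event, the adversary can move $S$ into $A_z$ within its budget. The test example is independent of $S$, and with probability $\theta$ it is drawn from $\mu$. This gives the bound.
\end{proof}

\subsection{Template: Small Obstruction Number $\implies$ Defense}\label{sec:defense}

The defense averages over all subsamples of a fixed size. It then finds an output hypothesis that is correct wherever the average is confident.

\begin{algorithm}[H]
\caption{\texttt{VoteProject}$(m)$. In: a sample $S$ of length $n\ge m$}
\begin{algorithmic}
\STATE $K\gets K(\cC,\cH)$
\STATE $\pi_S\gets$ the distribution of $\mathtt{ERM}(S_I)$ for a uniform $m$-subset $I\subseteq[n]$
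\RETURN a fixed choice of $h\in\cH$ that errs on no member of $Z(\pi_S,1/K)$
\end{algorithmic}
\end{algorithm}

The distribution $\pi_S$ is computed exactly, so this learner is deterministic.

\begin{theorem}[Abstract Defense]\label{thm:defense}
Let $(\cC,\cH)$ be finitary with $K=K(\cC,\cH)<\infty$, and let $\cC$ have VC dimension at most $V$ with $V\ge1$. Suppose $\delta=(KV\eta)^{1/3}\le1/2$ and $n\ge1/\eta$. Then $L=\mathtt{VoteProject}(\lfloor V/\delta^2\rfloor)$ is well defined, and for every $D$,
\[
\Risk_{n,\eta n}(L,D)\le K\cdot\OPT_{\cC}(D)+O(K\delta).
\]
\end{theorem}

\begin{proof}
Let $m=\lfloor V/\delta^2\rfloor$. Then $m\ge V/(2\delta^2)$ and $Km\eta\le\delta$. In particular $m\le n$.

We first check that the required $h$ exists for every input. Let $T\subseteq Z(\pi_S,1/K)$ be finite and nonempty. For each distribution $\mu$ on $T$,
\[
\OPT_{\cC}(\mu)\le\E_{c\sim\pi_S}\err_\mu(c)\le\max_{z\in T}\pi_S[z]<1/K.
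\]
So $v(T)<1/K$, and $T$ is not an obstruction. Since the pair is finitary, $h$ exists.

Now suppose $\Delta(S,S')\le\eta n$. A uniform $m$-subset meets the changed positions with probability at most $m\eta$. Thus $|\pi_S[z]-\pi_{S'}[z]|\le m\eta\le\delta/K$ for every $z$. If $L(S')$ errs on $z$, then $\pi_{S'}[z]\ge1/K$, and therefore $\pi_S[z]\ge(1-\delta)/K$.

This last event involves only the clean sample. Each $S_I$ is distributed as $D^m$, so Markov's inequality and Theorem~\ref{thm:erm} give
\[
\Risk_{n,\eta n}(L,D)\le\frac{K}{1-\delta}\,\E_{S,z}\,\pi_S[z]
\le\frac{K}{1-\delta}\big(\OPT_{\cC}(D)+\sqrt2\,C_0\delta\big).
\]
Finally, $1/(1-\delta)\le1+2\delta$ and $\OPT_{\cC}(D)\le1$.
\end{proof}

\subsection{The Optimal Factor}\label{sec:factor}

\begin{theorem}[Optimal Factor]\label{thm:factor}
For every pair $(\cC,\cH)$, no $\kappa<K(\cC,\cH)$ is attainable. If the pair is finitary and $\cC$ has finite VC dimension, then every $\kappa\ge K(\cC,\cH)$ is attainable.
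\end{theorem}

\begin{proof}
If $\kappa<K(\cC,\cH)$, pick an obstruction $T$ and an $\epsilon>0$ with $\kappa\,v(T)+\epsilon<1$. Fix any learner and any $\eta>0$. Theorem~\ref{thm:attack} with $\theta=1$ gives, for each $n$, a distribution with $\OPT\le v(T)$ and risk at least $1-2|T|e^{-\eta^2n}$. This exceeds $\kappa\,v(T)+\epsilon$ for large $n$.

The second statement follows from Theorem~\ref{thm:defense} by taking $\eta$ small.
\end{proof}

The same proof rules out $\kappa<K(\cC,\cH)$ for every budget $b=\omega(\sqrt n)$. Appendix~\ref{app:budget} shows that this threshold is the right one.

\begin{corollary}[Improper and Proper Factors]\label{cor:two}
Let $\cC$ have finite VC dimension.
\begin{enumerate}
\item Let $\cH$ consist of all classifiers. Suppose there is an $x$ such that, for each label $y$, some member of $\cC$ does not err on $(x,y)$. Then the least attainable factor is $2$.
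\item If $\cH=\cC$ is finite, the least attainable factor is the largest size of an inclusion-minimal obstruction, that is, the dual Helly number of $\cC$.
\end{enumerate}
\end{corollary}

\begin{proof}
By monotonicity of $v$, only minimal obstructions matter.

In the first case these are the pairs $\{(x,+1),(x,-1)\}$. The uniform distribution shows that each has value at least $1/2$. At the given $x$ the value is exactly $1/2$, since some comparator is correct on the heavier label.

In the second case, let $T$ be a minimal obstruction. The uniform distribution gives $v(T)\ge1/|T|$. By minimality, for each $z\in T$ some comparator errs on no other member of $T$. Taking $z$ to be the lightest example gives $v(T)\le1/|T|$.
\end{proof}

\section{Concrete Defense via Regularization}

\texttt{VoteProject} is inefficient, and its additive term is large. For linear predictors with a margin, a regularized convex program avoids both problems.

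Fix a norm $\|\cdot\|$ on $\R^d$, and let $\cX$ be the unit ball of its dual norm. Let $W\subseteq\R^d$ be closed and convex. Let $R:W\to[0,\infty)$ be continuous and $1$-strongly convex with respect to $\|\cdot\|$. An output $w\in W$ errs on $(x,y)$ if $y\ip wx\le0$. Its hinge loss is $\ell(w;x,y)=(1-y\ip wx)_+$.

\begin{algorithm}[H]
\caption{\texttt{RegHinge}$(\lambda)$. In: $S=(z_1,\dots,z_n)$}
\begin{algorithmic}
\STATE $F_S(w)\gets\lambda R(w)+\frac1n\sum_{i=1}^n\ell(w;z_i)$
\RETURN $w_S=\arg\min_{w\in W}F_S(w)$
\end{algorithmic}
\end{algorithm}

\subsection{Sensitivity Bound}

The following lemma is standard \citep{BE02,CMS11}.

\begin{lemma}[Sensitivity]\label{lem:sens}
For samples $S,S'$ of length $n$, we have $\|w_S-w_{S'}\|\le2\Delta(S,S')/(\lambda n)$.
\end{lemma}

\begin{proof}
Let $r=\|w_S-w_{S'}\|$. Strong convexity gives
\[
F_S(w_{S'})-F_S(w_S)\ge\lambda r^2/2,\qquad F_{S'}(w_S)-F_{S'}(w_{S'})\ge\lambda r^2/2.
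\]
Each hinge loss is $1$-Lipschitz, so $F_S-F_{S'}$ is $(2\Delta(S,S')/n)$-Lipschitz. Adding the two inequalities yields $\lambda r^2\le2r\Delta(S,S')/n$.
\end{proof}

\subsection{Low Sensitivity $\implies$ Low Risk}

The same bound handles both the adversary and generalization, because placing the test example in the sample is just one more edit.

\begin{theorem}[Risk of Regularized Hinge Minimization]\label{thm:hinge}
Let $\delta\in(0,1)$, $n\ge1/\eta$, and $L=\mathtt{RegHinge}(4\eta/\delta)$. For every $D$ and every $u\in W$,
\[
\Risk_{n,\eta n}(L,D)\le\frac1{1-\delta}\Big(\E_{z\sim D}\,\ell(u;z)+\frac{4\eta}{\delta}R(u)\Big).
\]
\end{theorem}

\begin{proof}
Let $z=(x,y)$ be the test example, and let $S^{(i)}$ be $S$ with its $i$th entry replaced by $z$. Suppose $\Delta(S,S')\le\eta n$ and $y\ip{w_{S'}}x\le0$. Then $\Delta(S^{(i)},S')\le\eta n+1\le2\eta n$, so Lemma~\ref{lem:sens} gives $\|w_{S^{(i)}}-w_{S'}\|\le\delta$. Therefore $\ell(w_{S^{(i)}};z)\ge1-\delta$ for every $i$.

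The pair $(S^{(i)},z)$ has the same distribution as $(S,z_i)$. Hence
\begin{align*}
(1-\delta)\Risk_{n,\eta n}(L,D)
&\le\frac1n\sum_{i=1}^n\E\,\ell(w_S;z_i)&&\text{Markov's inequality}\\
&\le\E\,F_S(w_S)&&R\ge0\\
&\le\E\,F_S(u)&&\text{optimality of }w_S.
\end{align*}
The last expectation is the quantity in parentheses in the statement.
\end{proof}

Exact minimization is not needed. If a deterministic solver always returns a point within distance $\xi<1-\delta$ of the minimizer, the proof goes through with $1-\delta-\xi$ in the denominator.

\section{Application: Learning Halfspaces}

\subsection{Learning Settings}

Let $\cX$ be the Euclidean unit ball of $\R^d$. Let $\cH_{\mathrm{lin}}$ be the class of homogeneous halfspaces, in which $w\in\R^d$ errs on $(x,y)$ if $y\ip wx\le0$. Let $\cH_{\mathrm{aff}}$ consist of these together with the classifiers that predict $+1$ exactly when $\ip wx+\beta\ge0$. Our learners output members of $\cH_{\mathrm{lin}}$, and our lower bounds hold even for $\cH_{\mathrm{aff}}$.

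For $\tau\in(0,1]$, the class $\cC_\tau$ consists of the unit vectors $w$, where $w$ errs on $(x,y)$ if $y\ip wx<\tau$. We put $\cC_0=\cH_{\mathrm{lin}}$ and abbreviate $\OPT_{\cC_\tau}$ to $\OPT_\tau$. The error sets of these classes are halfspaces in the variable $yx$, so their VC dimension is at most $d+1$.

\subsection{Two Proper Learners}

The first learner is \texttt{VoteProject}. To use it we bound the obstruction number.

\begin{lemma}[Obstructions for Halfspaces]\label{lem:halfspace-K}
The pair $(\cC_0,\cH_{\mathrm{lin}})$ is finitary, and $K(\cC_0,\cH_{\mathrm{lin}})\le d+1$.
\end{lemma}

\begin{proof}
By the separation theorem, a finite set $T$ is an obstruction exactly when $0$ lies in the convex hull of $\{yx:(x,y)\in T\}$. By Carath\'eodory's theorem, every obstruction contains one of size at most $d+1$. The uniform distribution on that subset shows that $v(T)\ge1/(d+1)$.

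Next fix $\pi$ and $t$, and let
\[
A=\big\{a\in\R^d:\Pr_{w\sim\pi}[\ip wa\le0]<t\big\}.
\]
Then $Z(\pi,t)=\{(x,y):yx\in A\}$. The set $A$ is invariant under positive scaling, and it is open because $\pi$ has finite support. If $Z(\pi,t)$ contains no obstruction, then the convex hull of $A$ is an open convex set that misses $0$. So some $w$ satisfies $\ip wa>0$ for all $a\in A$.
\end{proof}

The second learner is the soft-margin support vector machine. Write \texttt{SVM} for \texttt{RegHinge} with $W=\R^d$ and $R(w)=\|w\|_2^2/2$. Deterministic subgradient descent solves this program to distance $\xi$ in time polynomial in $n$, $d$, $1/\lambda$ and $1/\xi$.

\begin{corollary}[Risk of the Support Vector Machine]\label{cor:svm}
Let $\delta\in(0,1)$, $n\ge1/\eta$, and $L=\mathtt{SVM}(4\eta/\delta)$. For every $D$ and every $\tau\in(0,1]$,
\[
\Risk_{n,\eta n}(L,D)\le\frac1{1-\delta}\Big(\Big(1+\frac1\tau\Big)\OPT_\tau(D)+\frac{2\eta}{\delta\tau^2}\Big).
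\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:hinge} to $u=w/\tau$ for a unit vector $w$. The hinge loss of $u$ is zero where $y\ip wx\ge\tau$, and at most $1+1/\tau$ elsewhere. Also $R(u)=1/(2\tau^2)$. Take the infimum over $w$.
\end{proof}

\subsection{The Sharp Factor}

For $2\le k\le d+1$, let $a_1,\dots,a_k$ be the vertices of a regular simplex inscribed in the unit sphere of $\R^{k-1}\subseteq\R^d$. Then $\sum_ia_i=0$, and $\ip{a_i}{a_j}=-1/(k-1)$ for $i\ne j$. Let $T_k$ be the union of the $k$ disjoint \emph{blocks} $\{(a_i,+1),(-a_i,-1)\}$.

\begin{lemma}[Simplex Obstruction]\label{lem:simplex}
The set $T_k$ is an obstruction for $\cH_{\mathrm{aff}}$. Its value with respect to $\cC_\tau$ is at most $1/k$ whenever $0\le\tau\le1/(k-1)$.
\end{lemma}

\begin{proof}
A member of $\cH_{\mathrm{aff}}$ that is correct on block $i$ has $\ip w{a_i}>0$. In the affine case this follows from $\ip w{a_i}+\beta\ge0>-\ip w{a_i}+\beta$. It cannot hold for every $i$, since $\sum_ia_i=0$.

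Under any distribution on $T_k$, some block $j$ has mass at most $1/k$. The unit vector $-a_j$ has margin $1/(k-1)$ on all the other blocks.
\end{proof}

\begin{theorem}[Sharp Factors for Halfspaces]\label{thm:sharp}
Let $\cH$ be $\cH_{\mathrm{lin}}$ or $\cH_{\mathrm{aff}}$.
\begin{enumerate}
\item The least attainable factor for $(\cC_0,\cH)$ is $d+1$.
\item For $\tau\in(0,1]$, the factor $1+\min\{d,1/\tau\}$ is attainable for $(\cC_\tau,\cH)$, and no factor below $1+\min\{d,\lfloor1/\tau\rfloor\}$ is.
\item If arbitrary classifiers may be output, the least attainable factor is $2$ for every $\tau\in[0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds in the first two parts follow from Theorem~\ref{thm:factor} and Lemma~\ref{lem:simplex}, with $k=d+1$ and $k=1+\min\{d,\lfloor1/\tau\rfloor\}$ respectively.

By Theorem~\ref{thm:factor} and Lemma~\ref{lem:halfspace-K}, the factor $d+1$ is attainable against $\cC_0$. It is then attainable against $\cC_\tau$, because $\OPT_0\le\OPT_\tau$. For $\eta\le1/4$, Corollary~\ref{cor:svm} with $\delta=\sqrt\eta$ gives risk at most $(1+1/\tau)\OPT_\tau+O(\sqrt\eta/\tau^2)$. So $1+1/\tau$ is attainable too.

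The third part is Corollary~\ref{cor:two}, applied at any unit vector $x$.
\end{proof}

\subsection{The Minimax Rate with a Margin}

\begin{theorem}[Minimax Rate]\label{thm:rate}
Let $\tau,\eta\in(0,1/2]$ and $\nu\in[0,1]$. Define
\[
\mathcal R=\inf_L\ \sup_{D:\ \OPT_\tau(D)\le\nu}\Risk_{n,\eta n}(L,D),
\]
where $L$ ranges over $\cH_{\mathrm{lin}}$-learners or over $\cH_{\mathrm{aff}}$-learners. If $d\ge1/\tau^2$ and $n\ge\ln(8/\tau)/\eta^2$, then
\[
\frac1{64}\min\Big\{1,\ \frac\nu\tau+\frac\eta{\tau^2}\Big\}
\ \le\ \mathcal R\ \le\
\underbrace{\frac{4\nu}{\tau}}_{\text{noise}}+\underbrace{\frac{8\eta}{\tau^2}}_{\text{poisoning}}.
\]
The upper bound is attained by $\mathtt{SVM}(8\eta)$, and it holds for all $d$ and all $n\ge1/\eta$.
\end{theorem}

\begin{proof}
The upper bound is Corollary~\ref{cor:svm} with $\delta=1/2$. For the lower bound, fix $L$. We construct one distribution for each term.

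\begin{description}
\item[Noise.]
Let $k=\lfloor1/\tau\rfloor$, so that $2\le k\le d$ and $k\ge1/(2\tau)$. Let $e$ be a unit vector orthogonal to $a_1,\dots,a_k$. Apply Theorem~\ref{thm:attack} to $T_k$, with $D_0$ the point mass at $(e,+1)$ and $\theta=\min\{1,k\nu\}$.

Under the resulting distribution, some block $j$ has mass at most $\theta/k\le\nu$. The unit vector
\[
\frac{e-(k-1)a_j}{\sqrt{1+(k-1)^2}}
\]
has margin $1/\sqrt{1+(k-1)^2}\ge1/k\ge\tau$ on $(e,+1)$ and on every other block. So $\OPT_\tau\le\nu$. By the assumption on $n$, the risk is at least
\[
\theta\big(1-4k\,e^{-\eta^2n}\big)\ge\frac\theta2\ge\frac14\min\{1,\nu/\tau\}.
\]

\item[Poisoning.]
We adapt the realizable lower bound of \citet{HKMMM22}. Let $k=\lfloor\min\{1/\tau^2,1/\eta\}\rfloor\ge2$, and let $e_1,\dots,e_k$ be orthonormal. Draw independent uniform signs $\sigma_1,\dots,\sigma_{k-1}$, and set $\sigma_k=+1$. Give mass $\eta/2$ to $(e_i,\sigma_i)$ for each $i<k$, and the rest to $(e_k,+1)$. The unit vector $\sum_i\sigma_ie_i/\sqrt k$ has margin at least $\tau$ on the whole support, so $\OPT_\tau=0$.

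On target $(e_i,\sigma_i)$ with $i<k$, the adversary replaces every copy of the target by $(e_k,+1)$. By Markov's inequality, this fits the budget with probability at least $1/2$. That event and the resulting sample are jointly independent of $\sigma_i$. So the adversary forces an error with probability at least $1/4$, on average over the signs. For some fixed signs, the risk is therefore at least
\[
\frac{(k-1)\eta}8\ge\frac1{32}\min\{1,\eta/\tau^2\}.
\]
\end{description}
The larger of the two bounds is at least $\frac1{64}\min\{1,\nu/\tau+\eta/\tau^2\}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ben-David et al.(2012)]{BLSS12}
S.~Ben-David, D.~Loker, N.~Srebro, and K.~Sridharan.
Minimizing the misclassification error rate using a surrogate convex loss. In \emph{ICML}, 2012.

\bibitem[Blum et al.(2021)]{BHQS21}
A.~Blum, S.~Hanneke, J.~Qian, and H.~Shao.
Robust learning under clean-label attack. In \emph{COLT}, 2021.

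\bibitem[Bousquet and Elisseeff(2002)]{BE02}
O.~Bousquet and A.~Elisseeff.
Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem[Bousquet et al.(2020)]{BHMZ20}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy.
Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.

\bibitem[Chase et al.(2023)]{CMY23}
Z.~Chase, S.~Moran, and A.~Yehudayoff.
Stability and replicability in learning. In \emph{FOCS}, 2023.

\bibitem[Chaudhuri et al.(2011)]{CMS11}
K.~Chaudhuri, C.~Monteleoni, and A.~D. Sarwate.
Differentially private empirical risk minimization. \emph{Journal of Machine Learning Research}, 12:1069--1109, 2011.

\bibitem[Chornomaz et al.(2025)]{CKMW25}
B.~Chornomaz, Y.~Koren, S.~Moran, and T.~Waknine.
Agnostic learning under targeted poisoning: Optimal rates and the role of randomness. arXiv:2506.03075, 2025.

\bibitem[Daniely et al.(2014)]{DLS14}
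A.~Daniely, N.~Linial, and S.~Shalev-Shwartz.
The complexity of learning halfspaces using generalized linear methods. In \emph{COLT}, 2014.

\bibitem[Devroye and Lugosi(2001)]{DL01}
L.~Devroye and G.~Lugosi.
\emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[Dixon et al.(2023)]{DPVV23}
P.~Dixon, A.~Pavan, J.~Vander Woude, and N.~V. Vinodchandran.
List and certificate complexities in replicable learning. In \emph{NeurIPS}, 2023.

\bibitem[Gao et al.(2021)]{GKM21}
J.~Gao, A.~Karbasi, and M.~Mahmoody.
Learning and certification under instance-targeted poisoning. In \emph{UAI}, 2021.

\bibitem[Hanneke et al.(2022)]{HKMMM22}
S.~Hanneke, A.~Karbasi, M.~Mahmoody, I.~Mehalel, and S.~Moran.
On optimal learning under targeted data poisoning. In \emph{NeurIPS}, 2022.

\bibitem[Jia et al.(2021)]{JCG21}
J.~Jia, X.~Cao, and N.~Z. Gong.
Intrinsic certified robustness of bagging against data poisoning attacks. In \emph{AAAI}, 2021.

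\bibitem[Levine and Feizi(2021)]{LF21}
A.~Levine and S.~Feizi.
Deep partition aggregation: Provable defenses against general poisoning attacks. In \emph{ICLR}, 2021.

\bibitem[Mahloujifar et al.(2019)]{MDM19}
S.~Mahloujifar, D.~I. Diochnos, and M.~Mahmoody.
The curse of concentration in robust learning: Evasion and poisoning attacks from concentration of measure. In \emph{AAAI}, 2019.

\bibitem[McDiarmid(1989)]{McD89}
C.~McDiarmid.
On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188, 1989.

\end{thebibliography}

\appendix

\section{Budgets below $\sqrt n$ Cost Nothing}\label{app:budget}

The attack of Theorem~\ref{thm:attack} takes full effect once $b=\omega(\sqrt n)$. We show here that, for finite classes and for margin halfspaces, the multiplicative loss disappears below that scale.

\begin{proposition}[Small Budgets]
Let $b=b(n)=o(\sqrt n)$. If $\cC$ is finite, then
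\[
\Risk_{n,b}(\mathtt{ERM},D)\le\OPT_{\cC}(D)+o(1)
\]
uniformly in $D$. For fixed $d$ and $\tau>0$, some $\cH_{\mathrm{lin}}$-learner has risk at most $\OPT_\tau(D)+o(1)$ uniformly in $D$.
\end{proposition}

\begin{proof}
Fix $\epsilon\in(0,1)$. Call $c,c'\in\cC$ \emph{far} if the symmetric difference of their error sets has mass at least $\epsilon$ under $D$. For a far pair, let
\[
X_i=\mathbf 1[c\text{ errs on }z_i]-\mathbf 1[c'\text{ errs on }z_i].
\]
We claim that $\Pr[|\sum_iX_i|\le2b]\to0$ uniformly in $D$. If $|\E X_1|\ge\epsilon/2$, this follows from Hoeffding's inequality. Otherwise $X_1$ has variance $s^2\ge\epsilon/2$ and third absolute central moment at most $2s^2$. The Berry--Esseen theorem then bounds the probability by $O((b+1)/\sqrt{\epsilon n})$.

If $\Delta(S,S')\le b$, then the numbers of errors of $\mathtt{ERM}(S')$ and $\mathtt{ERM}(S)$ on $S$ differ by at most $2b$. Take a union bound over far pairs. With probability $1-o(1)$, no hypothesis that the adversary can reach is far from $\mathtt{ERM}(S)$. In that case the error sets of all reachable hypotheses have a union of mass at most $\err_D(\mathtt{ERM}(S))+|\cC|\epsilon$. Apply Theorem~\ref{thm:erm}, let $n\to\infty$, and then let $\epsilon\to0$.

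For the second statement, apply the first to a finite $(\tau/2)$-net of the unit sphere, viewed as a subset of $\cH_{\mathrm{lin}}$. A net point within $\tau/2$ of $w$ is correct wherever $w$ has margin $\tau$.
\end{proof}

\end{document}
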